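# A SHORT PRIMAL PROOF OF THE SHARP PERFORMANCE BOUNDS FOR CONVEX GRAPH CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dense clusters in a graph can be found by a convex program that splits the adjacency matrix into a low-rank part and a sparse part. Vinayak, Oymak and Hassibi gave explicit thresholds for the success and failure of this program under the stochastic block model. We prove their main theorem by comparing objective values directly, without a dual certificate, optimality conditions or a separate uniqueness argument. Success follows from one deterministic inequality, whose two coefficients correspond to the two hypotheses of the theorem. Each failure statement follows from one explicit feasible point. The proof slightly enlarges the region of success, and we also correct a probability exponent in a corollary of the theorem.

***Index Terms—*** Graph clustering, stochastic block model, nuclear norm, exact recovery, primal analysis.

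## 1. INTRODUCTION

Many tasks in network analysis come down to locating groups of densely connected nodes. If these groups were isolated cliques, the adjacency matrix $A$ would have low rank. Treating the deviations from this ideal as sparse errors leads to the following problem, which we call Program 1:

$$\underset{L\in[0,1]^{n\times n}}{\text{minimize}}\qquad F(L):=\|L\|_\star+\lambda\|A-L\|_1. \tag{1}$$

Here $\lambda>0$, $\|\cdot\|_\star$ is the nuclear norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The sparse component is $S=A-L$.

Vinayak, Oymak and Hassibi [1] gave conditions, with explicit constants, under which Program 1 does or does not return the planted clusters. Their proof builds on [2] and takes eleven lemmas. For success, it constructs a dual certificate and corrects it by a projection. A second argument, with blockwise optimization problems and further probability estimates, then treats the perturbations in the tangent space. For failure, it shows that the KKT conditions cannot be met.

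We replace both success arguments by a single lower bound on the increase of $F$, valid for every graph and every feasible point (Lemma 1). Its proof consists of three elementary estimates. Because the bound controls the $\ell_1$ distance to the planted solution, it gives optimality and uniqueness together. For failure, we improve on the planted solution by deleting its weakest cluster, or by adding all the edges outside the clusters. The probabilistic inputs are of the same kind as in [1]: Hoeffding's inequality and the classical norm bound for a random symmetric matrix. No result about clustering or low-rank recovery is assumed.

The analysis of [1] was extended to partially observed graphs in [3]. Related programs are studied in [4–6] and surveyed in [7]. Closest to our success proof are the primal arguments of Chen and Xu [5] and Fei and Chen [6]. From them we take the idea of bounding the tangent part of the noise entrywise, and the rest spectrally, in a direct comparison of objective values. Their results concern different programs and have unspecified constants, so they do not give the thresholds of [1].

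The same two noise estimates underlie the certificates in [1, 4]. The linearity of the data term on the box is explicit in [4], and the pinching inequality we use is classical [8]. Our two competing points are primal counterparts of the two KKT obstructions in [1], and a qualitative converse goes back to [2]. Our contribution is the short route from these ingredients to the whole theorem, including its constants and exponential error probabilities.

Sections 2 and 3 give the model and the statements, and Section 4 discusses the argument. Sections 6 and 7 contain the complete proofs.

## 2. MODEL

The node set $[n]=\{1,\dots,n\}$ contains disjoint nonempty clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. Any remaining nodes are *outliers*. Put $n_{\min}=\min_k n_k$ and $\mathcal R=\bigcup_k\mathcal C_k\times\mathcal C_k$, and let $\mathcal R^c$ be the complement of $\mathcal R$ in $[n]\times[n]$.

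**Definition 1 (Stochastic Block Model).** *The matrix $A$ is symmetric and has unit diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $p_k$ on $\mathcal C_k\times\mathcal C_k$ and mean $q$ on $\mathcal R^c$.*

Throughout, $p_{\min}:=\min_k p_k>\frac12>q>0$.

## 3. MAIN RESULTS

Let $L^0$ be the indicator matrix of $\mathcal R$. Program 1 *succeeds* if $L^0$ is its unique minimizer, and *fails* if $L^0$ is not a minimizer. The following quantities are those of [1].

- The minimum effective density is $\mathbf{ED}_{\min}=\min_k n_k(2p_k-1)$.
- The success threshold is given by
$$\Lambda_{\rm succ}^{-1}=4\sqrt{q(1-q)n}+\gamma_{\rm succ},\qquad \gamma_{\rm succ}=4\max_k\sqrt{\big(q(1-q)+p_k(1-p_k)\big)n_k}.$$
- The failure threshold is given by
$$\Lambda_{\rm fail}^{-2}=q\Big(n-\sum_k n_k^2/n\Big)=q|\mathcal R^c|/n.$$

In both theorems, $A$ follows Definition 1 and $0<\epsilon<1$. (A larger $\epsilon$ only strengthens the hypotheses.) The constants $c_1,c_2>0$ depend only on $\epsilon$, $q$ and $p_{\min}$.

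**Theorem 1.**

1. *If $\mathbf{ED}_{\min}\le(1-\epsilon)\Lambda_{\rm fail}^{-1}$, then for each $\lambda\ge0$, Program 1 fails with probability at least $1-c_1\exp(-c_2|\mathcal R^c|/n)$.*
2. *If $\mathbf{ED}_{\min}\ge(1+\epsilon)\Lambda_{\rm succ}^{-1}$, then for $\lambda=(1-\epsilon/3)\Lambda_{\rm succ}$, Program 1 succeeds with probability at least $1-c_1n^2\exp(-c_2n_{\min})$.*

This is a corollary of the main result, which contains Theorem 2 of [1].

**Theorem 2.**

1. *If $\lambda\ge(1+\epsilon)\Lambda_{\rm fail}$, Program 1 fails with probability at least $1-c_1\exp(-c_2|\mathcal R^c|)$.*
2. *If $\mathbf{ED}_{\min}\le(1-\epsilon)/\lambda$, Program 1 fails with probability at least $1-c_1\exp(-c_2n_{\min}^2)$.*
3. *If $\lambda\le(1-\epsilon)\Lambda_{\rm succ}$ and $\mathbf{ED}_{\min}\ge(1+\epsilon)/\lambda$, Program 1 succeeds with probability at least $1-c_1n^2\exp(-c_2n_{\min})$.*

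### 3.1. Comparison with the Original Bounds

Nothing in this subsection is needed for the proofs.

**Improvements.** In [1, Theorem 2], statement 2 has the exponent $n_{\min}$ and also assumes $\lambda\le(1-\epsilon)\Lambda_{\rm succ}$. Our proof of statement 3 never uses the term $q(1-q)$ inside $\gamma_{\rm succ}$. Both theorems therefore hold with that term deleted, which increases $\Lambda_{\rm succ}$.

**The form of $\Lambda_{\rm succ}$.** We use the definition from the proofs in [1, Section 7.2], with $\gamma_{\rm succ}$ outside the square root. The theorem would be false with $\gamma_{\rm succ}$ under the root. For $n_1=n$, $p_1=3/4$ and $q=10^{-3}$, it would predict success at $\lambda=5/\sqrt n$. But there $F(A)\le n^{3/2}$, while $F(L^0)=(5/4+o(1))n^{3/2}$ with high probability.

**A correction.** The first part of Theorem 1 is stated in [1] with the exponent $|\mathcal R^c|$, which is too large. Take
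$$n=r^2,\quad K=1,\quad n_1=3r,\quad p_1=0.55,\quad q=1/4,\quad \lambda=1/(2r).$$
For large $r$ we have $\mathbf{ED}_{\min}=0.3r\le0.9\,\Lambda_{\rm fail}^{-1}$. The cluster is a clique with probability $0.55^{\binom{3r}{2}}\ge e^{-3n}$. Conditioned on this, $A$ follows the model with $p_1=1$, in which $\lambda\,\mathbf{ED}_{\min}=3/2$ and $\lambda/\Lambda_{\rm succ}\to\sqrt3/2$. By statement 3 of Theorem 2, the unconditional probability of success is at least $\frac12e^{-3n}$ for large $r$. Since $|\mathcal R^c|=n(n-9)$, our exponent $|\mathcal R^c|/n$ has the correct order in this example.

## 4. DISCUSSION AND CONCLUSION

Each threshold comes from one comparison. Keeping cluster $k$ costs $n_k$ in nuclear norm and saves about $\lambda n_k^2(2p_k-1)$ in the $\ell_1$ term, which explains the effective density. Moving $m$ outside entries of $A$ into $L$ saves $\lambda m$ and costs at most $\sqrt{nm}$, which gives $\Lambda_{\rm fail}$. Below $\Lambda_{\rm succ}$, fitting the noise orthogonal to the clusters costs more than it saves. The gap between $\Lambda_{\rm succ}$ and $\Lambda_{\rm fail}$ is not closed by this argument.

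## 5. REFERENCES

[1] R. Korlakai Vinayak, S. Oymak, and B. Hassibi, "Sharp performance bounds for graph clustering via convex optimization," in *ICASSP*, 2014. Numbering refers to the full version with proofs.

[2] S. Oymak and B. Hassibi, "Finding dense clusters via 'low rank + sparse' decomposition," arXiv:1104.5186.

[3] R. Korlakai Vinayak, S. Oymak, and B. Hassibi, "Graph clustering with missing data: Convex algorithms and analysis," in *NIPS*, 2014.

[4] Y. Chen, S. Sanghavi, and H. Xu, "Improved graph clustering," arXiv:1210.3335.

[5] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," arXiv:1402.1267.

[6] Y. Fei and Y. Chen, "Exponential error rates of SDP for block models: Beyond Grothendieck's inequality," arXiv:1705.08391.

[7] X. Li, Y. Chen, and J. Xu, "Convex relaxation methods for community detection," arXiv:1810.00315.

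[8] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[10] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, pp. 233–241, 1981.

[11] V. H. Vu, "Spectral norm of random matrices," *Combinatorica*, vol. 27, pp. 721–736, 2007.

[12] M. Krivelevich and V. H. Vu, "On the concentration of eigenvalues of random symmetric matrices," arXiv:math-ph/0009032. See also the version with N. Alon, *Israel J. Math.*, vol. 131, pp. 259–267, 2002.

## 6. PROOFS FOR SUCCESS

**Notation.** We write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The matrix $X_{\mathcal T}$ agrees with $X$ on $\mathcal T\subseteq[n]\times[n]$ and vanishes elsewhere. The sum of the entries of $X$ is $\operatorname{sum}(X)$, and $J$ is the all-ones matrix.

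Let $M$ equal $p_k$ on $\mathcal C_k\times\mathcal C_k$ and $q$ on $\mathcal R^c$, diagonal included. The *noise* $Z=A-M$ is symmetric. It is centered off the diagonal, and its diagonal is deterministic with entries in $[0,1]$.

Let $P$ equal $1/n_k$ on $\mathcal C_k\times\mathcal C_k$ and $0$ on $\mathcal R^c$, and put $Q=I-P$. Thus $P$ averages over each cluster and is the orthogonal projection onto the range of $L^0$. In particular,
$$QL^0=0,\qquad \|L^0\|_\star=\sum_k n_k=\langle P,L^0\rangle.$$

For $a\in\{0,1\}$ and $x\in[0,1]$ we have $|a-x|=a+(1-2a)x$. Hence every feasible $L=L^0+E$ satisfies

$$F(L)-F(L^0)=\|L\|_\star-\|L^0\|_\star+\lambda\langle J-2M,E\rangle-2\lambda\langle Z,E\rangle. \tag{2}$$

### 6.1. Conditions for Success

Define the margin
$$\mu=\min\Big\{1-2q,\ \min_k\Big(2p_k-1-\frac1{\lambda n_k}\Big)\Big\}.$$

**Lemma 1.** *For every graph and every feasible $L=L^0+E$,*

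$$F(L)-F(L^0)\ \ge\ \big(1-2\lambda\|Z\|\big)\,\|QEQ\|_\star+\lambda\big(\mu-6\|PZ\|_\infty\big)\,\|E\|_1. \tag{3}$$

*Proof. The nuclear norm.* The matrix $PLP+QLQ$ is the average of $L$ and $(P-Q)L(P-Q)$. Since $P-Q$ is orthogonal,
$$\|L\|_\star\ge\|PLP+QLQ\|_\star=\|PLP\|_\star+\|QLQ\|_\star\ge\langle P,L\rangle+\|QLQ\|_\star.$$
Subtracting $\|L^0\|_\star=\langle P,L^0\rangle$ and using $QL^0=0$ gives
$$\|L\|_\star-\|L^0\|_\star\ge\langle P,E\rangle+\|QEQ\|_\star. \tag{4}$$

*The mean.* The entries of $P+\lambda(J-2M)$ are at most $-\lambda\mu$ on $\mathcal R$, where $E\le0$. They are at least $\lambda\mu$ on $\mathcal R^c$, where $E\ge0$. Therefore
$$\langle P+\lambda(J-2M),E\rangle\ge\lambda\mu\|E\|_1. \tag{5}$$

*The noise.* Write $Z=QZQ+PZ+ZP-PZP$. Each of the last three matrices has entries bounded in absolute value by $\|PZ\|_\infty$, because $ZP=(PZ)^T$ and averaging does not increase $\|\cdot\|_\infty$. Therefore
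$$\langle Z,E\rangle\le\|Z\|\,\|QEQ\|_\star+3\|PZ\|_\infty\|E\|_1. \tag{6}$$

Substituting (4)–(6) in (2) gives (3). ∎

### 6.2. Two Standard Tail Bounds

**Sums.** Suppose a nonempty set $\mathcal T\subseteq[n]\times[n]$ has at most $\sqrt{|\mathcal T|}$ diagonal positions. Then for $t>0$,
$$\mathbb P\big(|\operatorname{sum}(Z_{\mathcal T})|\ge t\big)\le2\exp\Big(-\frac{t^2}{8|\mathcal T|}\Big). \tag{7}$$
Indeed, the right side exceeds $1$ if $t\le2\sqrt{|\mathcal T|}$. Otherwise the diagonal contributes at most $t/2$. Grouped by unordered pairs, the rest is a sum of at most $|\mathcal T|$ independent centered variables, each confined to an interval of length $2$. By Hoeffding's inequality [9], its absolute value reaches $t/2$ with probability at most $2\exp\big(-2(t/2)^2/(4|\mathcal T|)\big)$.

**Norms.** Let $X$ be a symmetric $m\times m$ matrix with entries in $[-1,1]$ and a deterministic diagonal. Suppose its entries above the diagonal are independent and centered, with variances *at most* $\sigma^2\le1$. For every $\eta>0$ there are $C,c>0$, depending only on $\eta$, such that
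$$\mathbb P\big(\|X\|>(2\sigma+\eta)\sqrt m\big)\le Ce^{-cm}. \tag{8}$$
This is the Füredi–Komlós bound with its usual tail estimate. For zero diagonal and fixed $\sigma>0$, one has $\mathbb E\|X\|\le(2\sigma+o(1))\sqrt m$; see [10, 11] and [12, Eq. (3)]. Also $\mathbb P(\|X\|\ge\mathbb E\|X\|+t)\le C'e^{-c't^2}$ with absolute constants [12, Theorem 1]. The diagonal changes the norm by at most $1$, and small $m$ are absorbed in $C$. Rounding $\sigma$ up to a positive multiple of $\eta/4$ makes the constants uniform in $\sigma$.

### 6.3. The Final Step

*Proof of Theorem 2, statement 3.* If both coefficients in (3) are positive, then $F(L)>F(L^0)$ for every feasible $L\ne L^0$. We check each in turn.

*First coefficient.* Apply (8) with $\eta=\epsilon\sqrt{q(1-q)}$ to $Z_{\mathcal R^c}$, whose entries have variance $q(1-q)$ or $0$, and to each of the $K$ diagonal blocks of $Z_{\mathcal R}$. Except with probability $(K+1)Ce^{-cn_{\min}}$,
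$$\begin{aligned}
2\|Z\|&\le2\|Z_{\mathcal R^c}\|+2\|Z_{\mathcal R}\|\\
&\le4\sqrt{q(1-q)n}+4\max_k\sqrt{p_k(1-p_k)n_k}+4\eta\sqrt n\ \le\ (1+\epsilon)\Lambda_{\rm succ}^{-1}.
\end{aligned}$$
The hypothesis on $\lambda$ then gives $2\lambda\|Z\|\le1-\epsilon^2<1$.

*Second coefficient.* The hypothesis on $\mathbf{ED}_{\min}$ gives $1/(\lambda n_k)\le(2p_k-1)/(1+\epsilon)$ for all $k$. Hence
$$\mu\ge\mu_0:=\min\Big\{1-2q,\ \frac{\epsilon}{1+\epsilon}(2p_{\min}-1)\Big\}>0.$$
Every nonzero entry of $PZ$ is one of the $nK$ averages $\operatorname{sum}(Z_{\mathcal C_k\times\{j\}})/n_k$. By (7) with $t=\mu_0n_k/6$, we have $6\|PZ\|_\infty<\mu_0$ except with probability $2nK\exp(-\mu_0^2n_{\min}/288)$.

Since $K\le n$, the two exceptional probabilities sum to at most $c_1n^2\exp(-c_2n_{\min})$. ∎

*Proof of Theorem 1, statement 2.* Here $\lambda\,\mathbf{ED}_{\min}\ge(1-\epsilon/3)(1+\epsilon)\ge1+\epsilon/3$. Apply the statement just proved with $\epsilon/3$ in place of $\epsilon$. ∎

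## 7. PROOFS FOR FAILURE

In each case we exhibit a $0/1$ matrix $L$ with $F(L)<F(L^0)$.

*Proof of Theorem 2, statement 1.* The hypothesis requires $\mathcal R^c\neq\emptyset$. Take $L=L^0+A_{\mathcal R^c}$ and let $m=\operatorname{sum}(A_{\mathcal R^c})$. The $\ell_1$ term of $F$ falls by $\lambda m$. The nuclear norm rises by at most
$$\|A_{\mathcal R^c}\|_\star\le\sqrt n\,\|A_{\mathcal R^c}\|_F=\sqrt{nm}.$$
So Program 1 fails whenever $\lambda^2m>n$.

If there are $d$ outliers, then $\mathcal R^c$ has $d$ diagonal positions and at least $d^2$ elements. Thus (7) applies to $m-q|\mathcal R^c|=\operatorname{sum}(Z_{\mathcal R^c})$. With $t=\epsilon q|\mathcal R^c|/(1+\epsilon)$, it gives $m>q|\mathcal R^c|/(1+\epsilon)$ except with probability $2\exp(-\epsilon^2q^2|\mathcal R^c|/32)$. Since $\lambda^2\ge(1+\epsilon)^2n/(q|\mathcal R^c|)$, we then have $\lambda^2m>n$. ∎

*Proof of Theorem 2, statement 2.* Let cluster $k$ attain $\mathbf{ED}_{\min}$. Put $\mathcal T=\mathcal C_k\times\mathcal C_k$ and take $L=L^0-J_{\mathcal T}$. By (2),
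$$F(L)-F(L^0)=-n_k+\lambda n_k^2(2p_k-1)+2\lambda\operatorname{sum}(Z_{\mathcal T})\le-\epsilon n_k+2\lambda\operatorname{sum}(Z_{\mathcal T}).$$
By (7) with $t=\epsilon n_k/(2\lambda)$, this is negative except with probability
$$2\exp\Big(-\frac{\epsilon^2}{32\lambda^2}\Big). \tag{9}$$
The claim follows because $1/\lambda\ge\mathbf{ED}_{\min}\ge(2p_{\min}-1)n_{\min}$. ∎

*Proof of Theorem 1, statement 1.* If $\lambda=0$, then $F(0)<F(L^0)$. If $\lambda\ge(1+\epsilon)\Lambda_{\rm fail}$, use statement 1 of Theorem 2. In the remaining case, $\lambda\,\mathbf{ED}_{\min}\le1-\epsilon^2$ and $\lambda^{-2}\ge q|\mathcal R^c|/(4n)$. The bound (9), with $\epsilon^2$ in place of $\epsilon$, completes the proof. ∎
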